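\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathcal{E}}
\newcommand{\ueq}{=^{?}}
\newcommand{\ex}{\mathit{exp}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pow}{\mathrm{Pow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Short proofs for unification modulo\\ a partial theory of exponentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic analysis of key agreement protocols calls for unification modulo laws
of exponentiation. Kapur, Marshall and Narendran studied a theory with two such
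laws. They showed that its unification problem is decidable, and that it becomes
undecidable when the theory is extended to make both of its multiplications
Abelian group operations. We give short proofs of both results. For the first, we
show that a solvable problem with $n$ occurrences of the base multiplication has
a unifier whose outer products are nested at most $n$ deep. This leaves finitely
many syntactic unification problems to test. For the second, we reduce Hilbert's
tenth problem by means of one explicit model, and need no free constants.
\end{abstract}

\section{Introduction}

Protocol analyzers such as Maude-NPA~\cite{EMM} search for attacks by solving
equations between symbolic messages. An attacker can exploit the algebraic laws
of the operators in a message, so these equations must be solved modulo those
laws. For protocols built on modular exponentiation, it therefore matters which
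laws of exponentiation leave unification decidable.

Kapur, Marshall and Narendran~\cite{KMN}, continuing the work in~\cite{KNW},
considered the theory $\E$ with the axioms
\begin{align}
\ex(g(X),Y) &= g(X\circledast Y), \label{ax1}\\
\ex(X*Y,Z) &= \ex(X,Z)*\ex(Y,Z). \label{ax2}
\end{align}
One reads $\ex(X,Y)$ as $X$ raised to the power $Y$, and $g(X)$ as a fixed base
raised to the power $X$. The operator $*$ multiplies bases and $\circledast$
multiplies exponents. Nothing else is assumed about them.

Their paper has two main results, and we reprove both. The first is that
$\E$-unification is decidable. Their proof follows the method of Tid\'en and
Arnborg~\cite{TA}. It uses seven inference rules, four failure rules and two
graphs that are tested for cycles, and it must show that the rules creating new
variables cannot fire forever. We work on a solution instead of on the equations.
Each product has a height that the axioms preserve. Replacing all products of
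some given heights by their left factors therefore respects the axioms, and we do
this at every height that the problem does not use. What remains is shallow
enough to guess, and syntactic unification finishes the job.

The second result is that unification is undecidable in an extension $\E_1$ of
$\E$ in which $*$ and $\circledast$ are Abelian group operations. The proof
in~\cite{KMN}, adapted from~\cite{KNW,NPS}, classifies the solutions of a certain
equation by rewriting modulo associativity and commutativity. We keep that
equation, but evaluate it in a ring of Laurent polynomials, where it is a
divisibility. No classification of its solutions is then needed.

Section~\ref{sec:rules} fixes notation. Section~\ref{sec:height} proves the height
bound, and Section~\ref{sec:alg} derives the algorithm from it.
Section~\ref{sec:undec} treats $\E_1$. The last section shows that the algorithm
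also finds a most general unifier, and discusses its cost and related work. From
the literature we use only textbook facts on rewriting and syntactic
unification~\cite{BN}, and the unsolvability of Hilbert's tenth
problem~\cite{Mat}.

\section{Rewrite Rules}\label{sec:rules}

Terms are built from variables, the symbols $\ex,g,*,\circledast$, and any number
of free constants and free function symbols. A \emph{product} is a term with root
$*$. A \emph{problem} $P$ is a finite set of equations $s\ueq t$. A substitution
$\sigma$ is an \emph{$\E$-unifier} of $P$ if $s\sigma=_\E t\sigma$ for each of
them, and a \emph{syntactic unifier} if $s\sigma$ and $t\sigma$ are always
identical. Robinson's algorithm decides whether a syntactic unifier exists, and
if so returns a most general one.

Orient \eqref{ax1} and \eqref{ax2} from left to right. The two rules terminate,
by the lexicographic path order with $\ex$ as the greatest symbol, and they have
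no critical pairs. So every term $t$ has a unique, computable normal form $t\nf$,
and $s=_\E t$ if and only if $s\nf=t\nf$. A term is normal exactly when no
occurrence of $\ex$ in it has a first argument with root $g$ or $*$. We write
$P\nf$ for $P$ with both sides of each equation normalized.

\section{A Height Condition}\label{sec:height}

\begin{definition}
The \emph{height} of a term is given by
\[
h(s*t)=1+\max(h(s),h(t)),\qquad h(\ex(s,t))=h(s),
\]
and is $0$ for all other terms. For a finite set $S$ of positive integers, the
\emph{pruning} map $\pi=\pi_S$ fixes variables and constants, commutes with every
function symbol other than $*$, and satisfies
\[
\pi(s*t)=
\begin{cases}
\pi(s)*\pi(t) & \text{if } h(s*t)\in S,\\
\pi(s) & \text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:respect}
If $s=_\E t$, then $h(s)=h(t)$ and $\pi(s)=_\E\pi(t)$.
\end{lemma}

\begin{proof}
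The pairs $(s,t)$ satisfying both conclusions form a congruence, since the height
and the pruning of a term are built from the heights and prunings of its
arguments. So it suffices to check instances of the axioms.

Both sides of an instance of \eqref{ax1} have height $0$, and $\pi$ turns it into
another instance of \eqref{ax1}. Both sides of an instance
$\ex(u*v,w)=\ex(u,w)*\ex(v,w)$ of \eqref{ax2} have height $k=h(u*v)$. If
$k\in S$, then $\pi$ turns it into another instance of \eqref{ax2}. If
$k\notin S$, then $\pi$ sends both sides to $\ex(\pi(u),\pi(w))$.
\end{proof}

\begin{lemma}\label{lem:bound}
If $P$ is $\E$-unifiable and has $n$ occurrences of $*$, then it has an
$\E$-unifier $\tau$ with $h(X\tau)\le n$ for every variable $X$ of $P$.
\end{lemma}

\begin{proof}
Take an $\E$-unifier $\sigma$ and put
\[
S=\{\,h(p\sigma) : p \text{ is a product occurring in } P\,\},
\qquad X\tau=\pi_S(X\sigma).
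\]
Then $t\tau=\pi(t\sigma)$ for every subterm $t$ of $P$, by induction on $t$: when
$t$ is a product, $h(t\sigma)\in S$ and both factors are kept. By
Lemma~\ref{lem:respect}, $\tau$ is an $\E$-unifier.

Since $|S|\le n$, it remains to observe that every term $t$ satisfies
\[
h(\pi(t))\le \bigl|S\cap\{1,\dots,h(t)\}\bigr|.
\]
We again use induction. If $t$ is a product with $h(t)\in S$, the bound for each
factor is at least one less than the bound for $t$, because the factors have
smaller height. If $t$ is any other product, or has root $\ex$, the bound follows
from the one for its first argument. In all remaining cases $h(\pi(t))=0$.
\end{proof}

\section{Unification Algorithm}\label{sec:alg}

The height bound lets us guess the outer products of a unifier, together with the
symbols $g$ directly below them. This is the only part of a normalized unifier
that the rewrite rules inspect.

\begin{definition}
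An \emph{$n$-skeleton} for $P$ is a substitution that maps each variable of $P$
to a term of height at most $n$, built with $*$ alone from leaves of the form $Y$
or $g(Y)$. Each leaf has its own fresh variable $Y$. The variables in the leaves
$g(Y)$ are called \emph{guarded}.
\end{definition}

Up to renaming the fresh variables, there are finitely many $n$-skeletons for
$P$, and they can be listed.

\begin{lemma}\label{lem:skeleton}
Let $\tau$ be an $\E$-unifier of $P$ with $h(X\tau)\le n$ for every variable $X$
of $P$. Then there are an $n$-skeleton $\theta$ and a syntactic unifier $\rho$ of
$(P\theta)\nf$ such that $X\theta\rho=_\E X\tau$ for all these $X$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:respect} we may assume that each $X\tau$ is normal. View it as
a tree of products whose leaves are not products. Replace each leaf of the form
$g(r)$ by $g(Y)$, and each other leaf $r$ by $Y$, where $Y$ is fresh, and in both
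cases put $Y\rho=r$. This gives an $n$-skeleton $\theta$ with
$X\theta\rho=X\tau$. Every $Y\rho$ is normal, and if $Y$ is unguarded, the root
of $Y\rho$ is neither $g$ nor $*$.

Let $t$ be a side of an equation of $P$. In $t\theta$, guarded variables occur
only as immediate arguments of $g$ or $\circledast$. Rewriting preserves this
property. Indeed, the terms matched by the variables of rule~\eqref{ax1} become
arguments of $\circledast$. Those matched by the variables of rule~\eqref{ax2}
were arguments of $*$ or $\ex$, so none of them is a guarded variable.

Hence the first argument of any $\ex$ in $(t\theta)\nf$ is an unguarded variable,
or a non-variable term whose root is neither $g$ nor $*$. Applying $\rho$
therefore creates no redex, and so
\[
\bigl((t\theta)\nf\bigr)\rho=(t\theta\rho)\nf=(t\tau)\nf .
\]
The last term is the same for the two sides of each equation of $P$.
\end{proof}

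\begin{algorithm}[ht]
\caption{Unification modulo $\E$ by skeletons}\label{alg}
\begin{algorithmic}
\REQUIRE a problem $P$ with $n$ occurrences of $*$
\FOR{each $n$-skeleton $\theta$ for $P$, up to renaming}
\STATE if $(P\theta)\nf$ has a most general syntactic unifier $\nu$, output $\theta\nu$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dec}
Algorithm~\ref{alg} terminates, outputs only $\E$-unifiers of $P$, and outputs at
least one if $P$ is $\E$-unifiable. Thus unification modulo $\E$ is decidable,
even with free constants and free function symbols.
\end{theorem}

\begin{proof}
The loop is finite, and so is each pass through it. Every output is an
$\E$-unifier because $t\theta=_\E(t\theta)\nf$ for all $t$. If $P$ is
$\E$-unifiable, some pass succeeds by Lemmas~\ref{lem:bound}
and~\ref{lem:skeleton}.
\end{proof}

\section{Undecidability with Two Abelian Group Operators}\label{sec:undec}

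The theory $\E_1$ of~\cite{KMN} consists of \eqref{ax1} and \eqref{ax2}, the
Abelian group axioms for $\langle *,{}^{-1},\one\rangle$ and for
$\langle\circledast,i,\one\rangle$, and the axioms
\[
\ex(X,\one)=X,\qquad \ex(\one,Z)=\one,\qquad \ex(X^{-1},Z)=\ex(X,Z)^{-1}.
\]

\begin{definition}
For $k\in\Z$, write $u^{[k]}$ for the $k$-th power of $u$ in the group with
operation $\circledast$. For terms $u$ and $v$, let $\Pow(u,v)$ be the equation
\[
\ex(W,u)*g(\one)\;\ueq\;W*g(v),
\]
where $W$ is a fresh variable at each use.
\end{definition}

This equation is meant to say that $v$ is a power of $u$. Both the equation and
the following telescoping solution come from~\cite[Lemma~5.3]{KMN}.

\begin{lemma}\label{lem:telescope}
If $v=_{\E_1}u^{[k]}$ for some $k\in\Z$, then some term $w$, substituted for $W$,
makes $\Pow(u,v)$ hold modulo $\E_1$.
\end{lemma}

\begin{proof}
Put $g_j=g(u^{[j]})$, so that $\ex(g_j,u)=_{\E_1}g_{j+1}$. Take
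$w=g_0*\dots*g_{k-1}$ if $k>0$, take $w=\one$ if $k=0$, and take
$w=(g_k*\dots*g_{-1})^{-1}$ if $k<0$. In each case
$\ex(w,u)*g_0=_{\E_1}w*g_k$.
\end{proof}

We need the converse in only one model. Let $A=\Z[\xi^{\pm1},\eta^{\pm1}]$, the
group ring of the group $G=\{\xi^j\eta^k : j,k\in\Z\}$ of monomials. Both $A$ and
$G$ are countably infinite, so there is a bijection $m\colon A\to G$ with
$m(0)=1$, $m(1)=\xi$ and $m(2)=\eta$. Interpret $\langle *,{}^{-1},\one\rangle$
as the additive group $\langle +,-,0\rangle$ of $A$, and set
\begin{align*}
g(x)&=m(x), & x\circledast y&=m^{-1}\bigl(m(x)\,m(y)\bigr),\\
\ex(x,y)&=x\,m(y), & i(x)&=m^{-1}\bigl(1/m(x)\bigr).
\end{align*}
Under $\circledast$, the set $A$ is a copy of the group $G$, with identity $0$.
Both sides of \eqref{ax1} equal $m(x)m(y)$. The other axioms for $\ex$ hold
because $m(0)=1$ and multiplication by $m(y)$ is additive. So $A$ is a model of
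$\E_1$.

Given an assignment of the variables in $A$, write $\widehat u\in G$ for the
value of the term $g(u)$. Then $\widehat{u\circledast v}=\widehat u\,\widehat v$.
The ground terms
\[
b=g(\one),\qquad c=g(\one)*g(\one)
\]
have the values $1$ and $2$, so $\widehat b=\xi$ and $\widehat c=\eta$.

\begin{lemma}\label{lem:divide}
If an assignment in $A$ satisfies $\Pow(u,v)$, then $\widehat v$ is an integer
power of $\widehat u$.
\end{lemma}

\begin{proof}
If $w$ is the value of $W$, the equation reads $\widehat v-1=w\,(\widehat u-1)$.
The ring homomorphism $\Z[G]\to\Z[G/\langle\widehat u\rangle]$ sends the right
side to $0$. So it sends $\widehat v$ to $1$, which means that
$\widehat v\in\langle\widehat u\rangle$.
\end{proof}

\begin{theorem}\label{thm:undec}
Unification modulo $\E_1$ is undecidable, with or without free constants.
\end{theorem}

\begin{proof}
It is undecidable whether a polynomial equation with integer coefficients has an
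integer solution~\cite{Mat}. Naming subexpressions, we get the same for finite
systems $D$ of equations $x=1$, $x+y=z$ and $xy=z$. We translate $D$ into a
problem $P$. For each unknown $x$, take a variable $X$ and the equation
$\Pow(b,X)$. Translate the equations of $D$ as follows, with a fresh $T$ for each
multiplication:
\[
\begin{array}{lcl}
x=1 & \longmapsto & X\ueq b,\\[2pt]
x+y=z & \longmapsto & X\circledast Y\ueq Z,\\[2pt]
xy=z & \longmapsto & \Pow(c,T),\quad \Pow(b\circledast c,\;Y\circledast T),\quad
                     \Pow(X\circledast c,\;Z\circledast T).
\end{array}
\]

Suppose $D$ has an integer solution. Substitute $b^{[x]}$ for each $X$, and
$c^{[y]}$ for the variable $T$ of $xy=z$. Equations of the first two kinds then
hold. For the third kind,
\[
Y\circledast T=_{\E_1}(b\circledast c)^{[y]},\qquad
Z\circledast T=_{\E_1}(X\circledast c)^{[y]}.
\]
So Lemma~\ref{lem:telescope} solves every equation $\Pow$, and $P$ is
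$\E_1$-unifiable.

Conversely, a unifier of $P$ yields a solution of $P$ in $A$, once we interpret
its variables and free symbols arbitrarily. By Lemma~\ref{lem:divide}, each
$\widehat X$ is $\xi^x$ for a unique integer $x$. These integers satisfy the
equations of $D$ of the first two kinds. For the third kind, the same lemma gives
integers $j,k,l$ with
\[
\widehat T=\eta^j,\qquad \xi^y\eta^j=(\xi\eta)^k,\qquad
\xi^z\eta^j=(\xi^x\eta)^l .
\]
Comparing exponents gives $y=k=j=l$ and $z=xl=xy$. So $D$ has an integer
solution.
\end{proof}

\section{Extension and Limitations}\label{sec:ext}

Both main results are now proved. A protocol analyzer, however, needs a
description of all the unifiers of a problem. Algorithm~\ref{alg} provides one as
it stands. To see this we adapt the anti-unification of Plotkin~\cite{Plo} and
Reynolds~\cite{Rey}. Instances of substitutions are taken modulo $\E$, on the
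variables of $P$.

\begin{proposition}
If $P$ is $\E$-unifiable, then one of the outputs of Algorithm~\ref{alg} has every
$\E$-unifier of $P$ as an instance.
\end{proposition}

\begin{proof}
For normal $u$ and $v$, write $u^v=\ex(u,v)\nf$. There are three cases:
\[
(u_1*u_2)^v=u_1^v*u_2^v,\qquad g(r)^v=g(r\circledast v),\qquad
u^v=\ex(u,v)\ \text{ for all other } u .
\]
The root of $u^v$ tells them apart. By induction, $u^v$ determines $u$ and $v$
and is larger than both. So we can define $s\wedge t$, for normal $s$ and $t$, by
the first clause that applies:
\[
s\wedge t=
\begin{cases}
f(s_1\wedge t_1,\dots,s_k\wedge t_k) & \text{if } s=f(s_1,\dots,s_k),\ t=f(t_1,\dots,t_k),\\
\ex(u\wedge u',\,v\wedge v') & \text{if } s=u^v,\ t=(u')^{v'},\\
\text{a fresh variable } Z_{s,t} & \text{otherwise.}
\end{cases}
\]
Replacing each fresh variable by its first index turns $s\wedge t$ into $s$
modulo $\E$, and using the second index gives $t$. Moreover,
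\[
u^v\wedge(u')^{v'}=_\E\ex(u\wedge u',\,v\wedge v').
\]
If $u$ and $u'$ are both products, this follows by induction and \eqref{ax2}. If
both have root $g$, it follows from \eqref{ax1}. If both fall in the third case,
it is the first clause. If they fall in different cases, it is the second clause.

Let $\sigma$ and $\tau$ be $\E$-unifiers of $P$, and put
$X\mu=(X\sigma)\nf\wedge(X\tau)\nf$ for the variables $X$ of $P$. By the first
clause and the last display, induction gives
$t\mu=_\E(t\sigma)\nf\wedge(t\tau)\nf$ for every subterm $t$ of $P$. Thus $\mu$
is an $\E$-unifier that has both $\sigma$ and $\tau$ as instances.

Now take $\tau$ from Lemma~\ref{lem:bound}. Instantiation never lowers the
height, so $h(X\mu)\le h(X\tau)\le n$. By Lemma~\ref{lem:skeleton}, $\mu$ is an
instance of an output, and hence so is the arbitrary unifier $\sigma$. Finally,
repeating the construction of $\mu$ gives a unifier that has all of the finitely
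many outputs as instances. It is itself an instance of some output, and that
output is most general.
\end{proof}

The price of the short proof is running time. The number of $n$-skeletons is
doubly exponential in $n$, and the bound in Lemma~\ref{lem:bound} is attained by
the equations $X_{j+1}\ueq X_j*X_j$ for $0\le j<n$. For an implementation, a
rule-based procedure such as that of~\cite{KMN} is the better starting point. We
have bypassed that procedure, and say nothing about its own
termination~\cite[Theorem~4.6]{KMN}.

Table~\ref{tab} lists the closest decidability results. Distributive theories of
exponentiation are studied further in~\cite{EMKN}. We did not have the full text
of that article, so our comparison of proofs is with~\cite{KMN}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{4.3cm}|p{7.8cm}|}
\hline
Ref & Theory & Result and method\\ \hline
\cite{TA} & Axiom \eqref{ax2} alone &
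Decidable, by inference rules and cycle tests in two graphs.\\ \hline
\cite{MMN} & Axiom \eqref{ax2} alone, without free symbols &
Decidable in polynomial time, by graphs and string compression.\\ \hline
\cite{ALLNR} & Homomorphic encryption &
NP-hard and in EXPTIME; decided by graph-based and syntactic reasoning.\\ \hline
\cite{KMN} & $\E$ & Decidable, by extending the method of \cite{TA}.\\ \hline
\end{tabular}
\caption{Earlier decision procedures for unification with a distributive law.}
\label{tab}
\end{table}

Several of our ingredients have precedents. The height treats $\ex$ as a
projection onto its base, as~\cite[Definition~3.4]{KMN} does in order to justify
a cycle test. Shrinking the parts of a solution that the input does not touch is
familiar from the bound on minimal attacks of Rusinowitch and Turuani~\cite{RT}.
What we add is the choice of those parts by height, which makes the shrinking
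compatible with distributivity. To instantiate, normalize and then unify
syntactically is the principle behind the variants of Comon-Lundh and
Delaune~\cite{CD}.

In Section~\ref{sec:undec}, Lemma~\ref{lem:divide} is a standard fact about group
rings. Its quotient map plays the role of the replacement of one constant by a
power of another in~\cite[Lemmas~5.5 and~5.6]{KMN}. Obtaining $z=xy$ from the
proportionality of $(z,y)$ and $(x,1)$ is the classical construction of a product
by similar triangles. Related encodings of Hilbert's tenth problem, as
constrained linear equations over polynomials, are due to Narendran~\cite{Nar}
and Dong~\cite{Dong}.

\end{document}
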